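# An Exact-Arithmetic Conjugate Gradient Method for Linear Programming in Linear Storage

Claude

*Autonomous unpublished manuscript*

We consider a linear program, or more generally a monotone linear complementarity problem, of order $n$, whose matrix and its transpose are available only through products with vectors. In exact real arithmetic, a randomized method based on conjugate gradients halves the barrier parameter in a wide neighborhood of the central path with $O(n\log n)$ expected products, $O(n^2\log n)$ expected further operations, and storage for $O(n)$ real numbers. If a bound $R$ on the data and on one solution is known, $O(\log(nR/\epsilon))$ halvings give an $\epsilon$-approximate solution. Up to logarithmic factors, this is the cost of solving one linear system by conjugate gradients. The main tool approximately solves $k$ positive definite systems with a common matrix, and with right-hand sides fixed in advance, using $2n+2k$ products and $O(n)$ storage. No bound on bit complexity is claimed.

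*Keywords:* Linear programming; Linear complementarity problem; Interior-point method; Conjugate gradient method; Matrix-free method

*AMS Subject Classification Numbers:* 90C05, 90C33, 90C51, 65F10

## 1. INTRODUCTION

Let $n\ge2$, let $q\in R^n$, and let $M$ be an $n\times n$ matrix which is monotone, that is, $z^\top Mz\ge0$ for all $z$. The monotone linear complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^\top(Mx+q)=0. \tag{1}$$

The linear program

$$\text{Minimize } c^\top z\quad\text{subject to } Az\ge b,\ z\ge0 \tag{2}$$

and its dual, with variables $\pi$, form the special case

$$x=\begin{pmatrix}z\\ \pi\end{pmatrix},\qquad M=\begin{pmatrix}0&-A^\top\\ A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}. \tag{3}$$

Here $n$ is the number of rows plus the number of columns of $A$. A convex quadratic program is obtained by putting its Hessian in the upper left block.

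For $\mu>0$, we call a pair $(x,y)$ *$\mu$-centered* if

$$y=Mx+q,\qquad x>0,\qquad x_iy_i\ge\mu\ \ (i=1,\dots,n),\qquad x^\top y\le2n\mu .$$

Such pairs form a wide neighborhood of the central path. To *halve the barrier parameter* is to pass from a $\mu$-centered pair to a $(\mu/2)$-centered pair.

We assume exact real arithmetic throughout. The four arithmetic operations, square roots, comparisons, and drawing a uniform random number from an interval each have unit cost. A *product* is an evaluation of $Mz$ or $M^\top z$, and we have no other access to $M$. *Storage* is the number of real numbers held, apart from the data that define $M$. In this model, the conjugate gradient method [10] solves a nonsingular system with matrix $M$ using $O(n)$ products and $O(n)$ storage.

Kojima, Megiddo and Mizuno [14] proved that, near the analytic center of a polytope, one cycle of line searches along conjugate directions converges quadratically, as a Newton step does. Their stated aim was to learn whether conjugate gradients can take the place of Newton's method in interior-point algorithms. The appeal of conjugate gradients is that they need only products and a few vectors. We therefore ask whether a linear program can be solved with essentially the products and the storage that one linear system requires.

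The bounds known to us that are logarithmic in the accuracy and the conditioning give up one of these two resources.

* Path following uses $O(\sqrt n)$ Newton systems per halving [15]. Solving them by conjugate gradients keeps the storage linear, but takes $O(n^{3/2})$ products. See [8] for a practical matrix-free method.
* Cutting plane methods [11] and the gradient-based method of Vladu [20] need only about $n$ products per halving. They store $n\times n$ matrices and spend about $n^3$ operations on them.
* The methods of [4, 12, 21] solve linear programs in about the time needed to multiply two dense matrices. They also store dense matrices.

We now describe our method. Let $e$ be the vector of ones. Let $N$ be the least power of two with $N\ge n$, and let $h(0),\dots,h(N-1)\in\{-1,1\}^n$ be the columns of the Sylvester–Hadamard matrix of order $N$, cut to their first $n$ entries. Put

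$$\tau=144\lceil\log_2(16n)\rceil,\qquad K=81n\tau,\qquad \rho=448n^2\tau K .$$

The method takes $K$ steps, grouped into $81\tau$ cycles of $n$ consecutive steps.

**Conjugate Gradient Interior-Point Method (One Phase)**

*Step 0:* Given a $\mu$-centered pair $(x,y)$, let $D=\operatorname{diag}(\sqrt{x_i/y_i})$ and $v_i=\sqrt{x_iy_i/\mu}$. Write
$$\hat M=DMD,\qquad B=I+\hat M,\qquad H=BB^\top .$$
These matrices are never formed. Set $u^0=w^0=\tfrac23e$.

*Step 1:* For each step $t$ of the next cycle, draw $j_t\in\{0,\dots,N-1\}$ uniformly and independently, and let $\xi^t=h(j_t)$. Define the directions $d^t$ of the cycle by
$$Hd^t=B\xi^t+d^{t+1}/\rho, \tag{4}$$
omitting the last term for the last step of the cycle. They are computed one at a time, by the procedure of Theorem 1.4 below.

*Step 2:* For each step $t$ of the cycle in turn, draw $\zeta_t\in[-1,1)$ uniformly and independently, and set
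$$\eta_t=\min\Big\{\frac1{30\,e^\top(u^t+w^t)},\ \tau-\sum_{s<t}\eta_s\Big\},$$
$$\alpha_t=\eta_t\Big((d^t)^\top\big(\hat M(u^t-v)-(w^t-v)\big)+\zeta_t\Big), \tag{5}$$
$$u_i^{t+1}=u_i^t\Big(\sqrt{1+\alpha_t^2}-\alpha_t\xi_i^t\Big),\qquad w_i^{t+1}=w_i^t\Big(\sqrt{1+\alpha_t^2}+\alpha_t\xi_i^t\Big). \tag{6}$$
If fewer than $K$ steps have been taken, go to Step 1.

*Step 3:* Let $\bar u=\tau^{-1}\sum_{t<K}\eta_tu^t$ and $\bar w=\tau^{-1}\sum_{t<K}\eta_tw^t$. Solve $B\bar f=\hat M(\bar u-v)-(\bar w-v)$, and put
$$\hat x=\tfrac14v+\tfrac34(\bar u-\bar f),\qquad \hat y=\tfrac14v+\tfrac34(\bar w+\bar f). \tag{7}$$
If $\hat x>0$, $\hat x_i\hat y_i\ge\frac12$ for all $i$, and $\hat x^\top\hat y\le n$, return $(\sqrt\mu D\hat x,\ \sqrt\mu D^{-1}\hat y)$. Otherwise report failure.

The matrix $H$ stays fixed during a phase. For a linear program, at a point of the central path, it is the Hessian of the logarithmic barrier in the scaled variables. If $n=N$, the vectors $B^{-\top}h(j)$, which the $d^t$ approximate, are mutually conjugate with respect to $H$. In this sense the directions are those of [14]. We use them, however, to measure a residual, and we do not search along them.

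Our main theorem is the following.

**THEOREM 1.1** *For every monotone $M$ and every $\mu$-centered pair, one phase uses $O(n\log n)$ products, $O(n^2\log n)$ further operations, and $O(n)$ storage. With probability at least $1/8$ it returns a $(\mu/2)$-centered pair. Otherwise it reports failure.*

The constants are absolute. In particular, they do not depend on any condition number. Repeating the phase solves (1).

**THEOREM 1.2** *Let $M$ be monotone, and let $R\ge1$ and $\epsilon\in(0,1]$ be given. Suppose that $\|M\|\le R$, that $\|q\|_\infty\le R$, and that (1) has a solution $x^*$ with $\|x^*\|_\infty\le R$. Then a randomized algorithm with $O(n)$ storage finds $x$ such that*
$$x\ge0,\qquad Mx+q\ge-\epsilon e,\qquad x^\top(Mx+q)\le\epsilon .$$
*In expectation it uses $O(n\log n\log(nR/\epsilon))$ products and $O(n^2\log n\log(nR/\epsilon))$ further operations.*

**COROLLARY 1.3** *Let $\epsilon\in(0,1]$. Suppose that a given $R\ge1$ bounds $\|A\|$, $\|b\|_\infty$, $\|c\|_\infty$, and the entries of some primal-dual optimal pair of (2). Then vectors $z,\pi\ge0$ with*
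$$Az\ge b-\epsilon e,\qquad A^\top\pi\le c+\epsilon e,\qquad c^\top z-b^\top\pi\le\epsilon$$
*can be found with $O(n)$ storage and*
$$O\big(n\,(n+\operatorname{nnz}(A))\log n\,\log(nR/\epsilon)\big)$$
*expected operations, where $\operatorname{nnz}(A)$ is the number of nonzero entries of $A$.*

The power of $n$ in the number of products cannot be lowered. Least squares problems with bounded solutions reduce to (1) by a shift of the variables, and these already require about $n$ products at inverse polynomial accuracy, even with randomization [2].

A phase approximately solves $O(n\log n)$ linear systems with only $O(n\log n)$ products. This is possible because their right-hand sides do not depend on the iterates, so that the following result applies.

**THEOREM 1.4** *Let $H$ be a symmetric $n\times n$ matrix with all eigenvalues at least $1$, and let $\rho\ge2$. Suppose that the sequence $g^0,\dots,g^{k-1}\in R^n$ can be read twice in this order. Define*
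$$z^k=0,\qquad Hz^t=g^t+z^{t+1}/\rho\quad(t=0,\dots,k-1), \tag{8}$$
*and let $\gamma=\max_t\|H^{-1}g^t\|$. Then*
$$\|z^t\|\le2\gamma\quad\text{and}\quad\|z^t-H^{-1}g^t\|\le2\gamma/\rho .$$
*The vectors $z^0,\dots,z^{k-1}$ can be produced in this order, deterministically, with at most $2n+2k$ multiplications by $H$, $O(n^2+nk)$ further operations, and $O(n)$ storage.*

The cost does not depend on $\rho$. For example, the columns of $H^{-1}$ can be listed to any prescribed accuracy in $O(n\operatorname{nnz}(H))$ operations with $O(n)$ storage. Block conjugate gradients [18] also share products among several systems, but they store a block of $k$ vectors.

Several ingredients are borrowed.

* The vector $\bar f$ in Step 3 is the residual of Douglas–Rachford splitting [17].
* Iterates with constant products $u_iw_i$ are used in log-domain interior-point methods [19].
* Multiplicative updates driven by sampled estimates go back to [9], and our variance estimate was suggested by the local norm analysis of [3].
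* Hadamard sketches appear in the interior-point method of [16]. Cheap steps based on a sampled residual appear in [21], where a stored dense matrix is used.
* The proof of Theorem 1.4 solves (8) by marching, an idea familiar from elliptic boundary value problems [1]. It also resembles Dixon's lifting [5].

The new points are Theorem 1.4 and its combination with an interior-point phase whose linear systems can all be chosen in advance. Theorem 1.4 depends on exact arithmetic in an essential way, as we explain in Section 4.

## 2. BASIC ANALYSIS

### 2.1. Symbols and Notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\log$ for the natural logarithm. Fix a $\mu$-centered pair and the quantities of Step 0. The matrix $\hat M$ is monotone, and

$$v\ge e,\qquad\|v\|^2\le2n. \tag{9}$$

Let
$$\mathcal L=\{(\hat x,\hat y):\ \hat y-v=\hat M(\hat x-v)\}.$$
The map $(\hat x,\hat y)\mapsto(\sqrt\mu D\hat x,\sqrt\mu D^{-1}\hat y)$ takes $(v,v)$ to $(x,y)$, takes $\mathcal L$ onto the set $\{(x',y'):y'=Mx'+q\}$, and multiplies each product $\hat x_i\hat y_i$ by $\mu$. Hence a pair in $\mathcal L$ that passes the test of Step 3 is mapped to a $(\mu/2)$-centered pair.

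We shall see in Lemma 2.1 that $B$ is nonsingular. For $u,w\in R^n$, define the residual, the gap and the potential by

$$f=B^{-1}\big(\hat M(u-v)-(w-v)\big),\qquad G=(u-f)^\top(w+f),\qquad \Phi=e^\top(u+w).$$

We also put $\Gamma=G+2n/3$. An index $t$ on these symbols means evaluation at $(u^t,w^t)$. The vector $\bar f$ of Step 3 is $f(\bar u,\bar w)$.

The two factors in (6) are positive and have product $1$. Therefore every iterate lies in
$$\mathcal C=\{(u,w):\ u>0,\ u_iw_i=\tfrac49\ (i=1,\dots,n)\}.$$

Finally, the rows of a Hadamard matrix are orthogonal. So, for uniformly distributed $j$,

$$\mathbb E\,h(j)h(j)^\top=I. \tag{10}$$

The vector $h(j)$ is generated from the binary digits of $j$ by repeated doubling, in $O(n)$ operations.

### 2.2. Some Properties of the Residual

**LEMMA 2.1** *The matrix $B$ is nonsingular, $\|B^{-1}\|\le1$, and $\|B^{-1}\hat M\|\le1$. All eigenvalues of $H$ are at least $1$.*

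*Proof* For every $z$,
$$\|Bz\|^2=\|z\|^2+\|\hat Mz\|^2+2z^\top\hat Mz\ge\|z\|^2+\|\hat Mz\|^2 .$$
This gives $\|B^{-1}\|\le1$ and $\|\hat MB^{-1}\|\le1$, and $\hat M$ commutes with $B^{-1}$. The eigenvalues of $H$ are the squared singular values of $B$. ∎

**LEMMA 2.2** *The map $f$ is affine, and $(u-f,w+f)\in\mathcal L$ for all $(u,w)$. The function $\hat x^\top\hat y$ is convex on $\mathcal L$, and $G$ is convex on $R^{2n}$. Moreover, on $\mathcal C$,*

$$f^\top(u-w)=\Gamma+\|f\|^2-\tfrac{10}9n, \tag{11}$$

$$\Gamma\ge\Phi-\tfrac43n\ge0, \tag{12}$$

$$\|f\|\le4\Phi. \tag{13}$$

*Proof* The definition of $f$ can be written as $w+f-v=\hat M(u-f-v)$, which is the asserted inclusion. On $\mathcal L$, the function $\hat x^\top\hat y$ is quadratic in $\hat x$ with Hessian $\hat M+\hat M^\top$, so it is convex. The function $G$ is its composition with an affine map.

Now let $(u,w)\in\mathcal C$. Expanding $G$ gives
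$$G=\tfrac49n+f^\top(u-w)-\|f\|^2,$$
which is (11). By monotonicity and (9),
$$0\le(u-f-v)^\top(w+f-v)=G-v^\top(u+w)+\|v\|^2\le G-\Phi+2n .$$
Also $u_i+w_i\ge2\sqrt{u_iw_i}=4/3$, so that $\Phi\ge4n/3$. This proves (12). By Lemma 2.1 and (9),
$$\|f\|\le\|u-v\|+\|w-v\|\le\Phi+2\sqrt{2n}\le\Phi+3n\le4\Phi. \qquad ∎$$

The next lemma shows what the averages in Step 3 have to satisfy. Mixing with $(v,v)$ turns a small absolute error into a small relative error.

**LEMMA 2.3** *The pair (7) always lies in $\mathcal L$. It passes the test of Step 3 if $\bar u,\bar w>0$ and*

$$\bar u_i\bar w_i\ge\tfrac49\ \ (i=1,\dots,n),\qquad G(\bar u,\bar w)\le\tfrac23n,\qquad\|\bar f\|_\infty\le\tfrac1{18}. \tag{14}$$

*Proof* The pair is a convex combination of $(v,v)$ and $(\bar u-\bar f,\bar w+\bar f)$, both of which lie in $\mathcal L$. By (9) and (14),
$$\hat x_i\ge\tfrac5{24}+\tfrac34\bar u_i>0,\qquad\hat y_i\ge\tfrac5{24}+\tfrac34\bar w_i .$$
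The Cauchy–Schwarz inequality then gives
$$\hat x_i\hat y_i\ge\Big(\tfrac5{24}+\tfrac34\sqrt{\bar u_i\bar w_i}\Big)^2\ge\Big(\tfrac{17}{24}\Big)^2>\tfrac12 .$$
By convexity on $\mathcal L$,
$$\hat x^\top\hat y\le\tfrac14\|v\|^2+\tfrac34G(\bar u,\bar w)\le n. \qquad ∎$$

### 2.3. Conjugate Gradients for Many Right-Hand Sides

*Proof of Theorem 1.4* By (8),

$$z^t=H^{-1}g^t+\rho^{-1}H^{-1}z^{t+1}. \tag{15}$$

Since $\|H^{-1}\|\le1$ and $\rho\ge2$, backward induction gives $\|z^t\|\le2\gamma$. The error bound then follows from (15).

Unrolling (15), we obtain
$$z^0=\sum_{t=0}^{k-1}\rho^{-t}H^{-t-1}g^t=H^{-k}s,\qquad\text{where}\quad s=\sum_{t=0}^{k-1}\rho^{-t}H^{k-1-t}g^t .$$
The computation has three parts.

(i) *Computing $s$.* Read the right-hand sides once, and apply Horner's rule:
$$s^0=0,\qquad s^{t+1}=Hs^t+\rho^{-t}g^t .$$
Then $s=s^k$. This takes at most $k$ multiplications by $H$.

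(ii) *Computing $z^0=H^{-k}s$.* If $s=0$, then $z^0=0$. Otherwise run the conjugate gradient recurrence in its Lanczos form. Start with $p^0=0$, $\beta_0=0$ and $p^1=s/\|s\|$, and put
$$a_j=(p^j)^\top Hp^j,\qquad\beta_jp^{j+1}=Hp^j-a_jp^j-\beta_{j-1}p^{j-1},$$
where $\beta_j$ is the norm of the right-hand side. Stop at the first $m$ with $\beta_m=0$.

By the standard properties of this recurrence (see [7]), $m\le n$, the matrix $P=(p^1,\dots,p^m)$ has orthonormal columns, and $HP=PJ$. Here $J=P^\top HP$ is the positive definite tridiagonal matrix with diagonal entries $a_j$ and off-diagonal entries $\beta_j$. Consequently,
$$z^0=H^{-k}s=\|s\|\,P\,J^{-k}(1,0,\dots,0)^\top .$$

In a first run of the recurrence we keep only $J$. We then compute $J^{-k}(1,0,\dots,0)^\top$ by $k$ tridiagonal solves, each costing $O(n)$ operations. A second run regenerates the $p^j$ and adds them up with these coefficients. The two runs take $2m\le2n$ multiplications by $H$.

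(iii) *Marching.* Read the right-hand sides again, and use (8) in the forward direction:

$$z^{t+1}=\rho\,(Hz^t-g^t). \tag{16}$$

This takes fewer than $k$ multiplications by $H$.

Each part holds a fixed number of vectors of length at most $n$. The work apart from the multiplications is $O(n^2+nk)$. ∎

**COROLLARY 2.4** *The directions of a cycle depend only on the indices drawn for that cycle. They can be produced in order with $O(n)$ products, $O(n^2)$ further operations, and $O(n)$ storage. They satisfy*

$$\|B^\top d^t-\xi^t\|\le2\sqrt n/\rho. \tag{17}$$

*Proof* By Lemma 2.1, Theorem 1.4 applies with $k=n$ and $g^t=B\xi^t$. We store the $n$ indices, and regenerate $g^t$ from $j_t$ with one product whenever it is needed. A multiplication by $H$ costs two products.

We have $\|H^{-1}g^t\|=\|B^{-\top}\xi^t\|\le\sqrt n$, so every direction has norm at most $2\sqrt n$. Multiplying (4) by $B^{-1}$ gives
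$$B^\top d^t-\xi^t=B^{-1}d^{t+1}/\rho,$$
where the right-hand side is zero at the last step of the cycle. This proves (17). ∎

### 2.4. A Step with an Exact Direction

By the definition of $f$, formula (5) reads

$$\alpha_t=\eta_t\big((B^\top d^t)^\top f^t+\zeta_t\big). \tag{18}$$

We first study the step that results when $B^\top d^t$ is replaced by $\xi^t$.

**LEMMA 2.5** *Let $(u,w)\in\mathcal C$ and $0\le\eta\le1/(30\Phi)$. Let $\xi=h(j)$, where $j$ and $\zeta\in[-1,1)$ are independent and uniform. Put*
$$\alpha=\eta(\xi^\top f+\zeta),\qquad\sigma=\tfrac12\eta^2\big(\|f\|^2+\tfrac13\big),$$
*and let $(u',w')$ be given by (6). Then*

$$\mathbb E\,u_i'\le u_i\exp(-\eta f_i+\sigma),\qquad\mathbb E\,w_i'\le w_i\exp(\eta f_i+\sigma), \tag{19}$$

$$\mathbb E\,\Phi(u',w')\le\Phi-\eta\big(\Gamma+\tfrac{59}{60}\|f\|^2\big)+\tfrac98n\eta. \tag{20}$$

*Proof* By (10), $\mathbb E\,\alpha\xi=\eta f$ and $\mathbb E\,\alpha^2=2\sigma$. Since $\sqrt{1+\alpha^2}\le1+\alpha^2/2$ for every real $\alpha$,
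$$\mathbb E\,u_i'\le u_i(1-\eta f_i+\sigma),\qquad\mathbb E\,w_i'\le w_i(1+\eta f_i+\sigma).$$
These inequalities imply (19). Adding them over $i$, and using $\eta\Phi\le1/30$ and (11), we obtain

$$\begin{aligned}
\mathbb E\,\Phi(u',w')&\le\Phi-\eta f^\top(u-w)+\sigma\Phi\\
&\le\Phi-\eta\big(\Gamma+\|f\|^2-\tfrac{10}9n\big)+\tfrac{\eta}{60}\big(\|f\|^2+\tfrac13\big).
\end{aligned}$$

Since $\frac{10}9n+\frac1{180}\le\frac98n$, (20) follows. ∎

## 3. PROOFS OF THE MAIN THEOREMS

Define the *ideal phase* by replacing (18) with
$$\alpha_t=\eta_t\big((\xi^t)^\top f^t+\zeta_t\big),$$
leaving everything else unchanged. In the ideal phase, $(u^t,w^t)$ and $\eta_t$ depend only on the $j_s$ and $\zeta_s$ with $s<t$. Thus Lemma 2.5 applies at every step, conditionally on the earlier steps.

**LEMMA 3.1** *The ideal phase passes the test of Step 3 with probability at least $1/7$. It satisfies $\mathbb E\,\Phi_t\le2n\tau$ for $t=0,\dots,K$.*

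*Proof* Let
$$Z_t=\Phi_t+\sum_{s<t}\eta_s\big(\Gamma_s+\tfrac{59}{60}\|f^s\|^2\big).$$
By (12), every term here is nonnegative. We have $\Phi_0=4n/3$ and $\sum_s\eta_s\le\tau$. Hence (20) gives
$$\mathbb E\,\Phi_t\le\mathbb E\,Z_t\le\tfrac43n+\tfrac98n\tau\le2n\tau .$$
By Markov's inequality, the event

$$Z_K\le\tfrac43n\tau \tag{21}$$

fails with probability at most $1/\tau+27/32$.

Next let
$$F=\sum_{t<K}\eta_tf^t,\qquad S=\sum_{t<K}\tfrac12\eta_t^2\big(\|f^t\|^2+\tfrac13\big).$$
By (19), each of the $2n$ numbers $u_i^K\exp(F_i-S)$ and $w_i^K\exp(-F_i-S)$ is the last term of a nonnegative supermartingale that starts at $2/3$. Therefore the event

$$u_i^K\exp(F_i-S)\le\tfrac{400}3n,\qquad w_i^K\exp(-F_i-S)\le\tfrac{400}3n\qquad(i=1,\dots,n) \tag{22}$$

fails with probability at most $2n/(200n)=1/100$. Since $\tau\ge576$, both (21) and (22) hold with probability at least
$$1-\tfrac{27}{32}-\tfrac1{576}-\tfrac1{100}>\tfrac17 .$$
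We assume that they hold, and verify (14).

First, by (12) and (21),
$$\sum_{t<K}\eta_t\Phi_t\le\sum_{t<K}\eta_t\big(\Gamma_t+\tfrac43n\big)\le\tfrac83n\tau<\tfrac K{30}.$$
Thus $\eta_t<1/(30\Phi_t)$ for some $t$, and the definition of $\eta_t$ shows that $\sum_{t<K}\eta_t=\tau$. So $(\bar u,\bar w)$ is a convex combination of points of $\mathcal C$. It is positive, and $\bar u_i\bar w_i\ge4/9$ by the Cauchy–Schwarz inequality. Moreover, $\bar f=F/\tau$ because $f$ is affine.

Second, by the convexity of $G$ and (21),
$$G(\bar u,\bar w)\le\frac1\tau\sum_{t<K}\eta_t\Gamma_t-\tfrac23n\le\tfrac23n .$$

Third, (12) gives $\eta_t\le1/(40n)$. Hence, by (21),
$$S\le\frac1{80n}\Big(\sum_{t<K}\eta_t\|f^t\|^2+\frac\tau3\Big)\le\frac1{80n}\Big(\frac{80}{59}n\tau+\frac\tau3\Big)\le\frac\tau{40}.$$
Also, again by (21),
$$\frac1{u_i^K}=\tfrac94w_i^K\le\tfrac94\Phi_K\le3n\tau,$$
and the same bound holds for $1/w_i^K$. So (22) yields
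$$|F_i|\le S+\log(400n^2\tau).$$
Write $\ell=\lceil\log_2(16n)\rceil$, so that $\tau=144\ell$. Since $\exp(4)>48$,
$$\exp(\tau/36)=\exp(4\ell)>16^\ell3^\ell\ge(16n)^4\ell\ge400n^2\tau .$$
Consequently $\|\bar f\|_\infty\le\frac1{40}+\frac1{36}\le\frac1{18}$. Thus (14) holds, and Lemma 2.3 completes the proof. ∎

In the actual phase, $d^t$ depends slightly on indices that belong to later steps. We therefore cannot apply Lemma 2.5 to it directly. The perturbations $\zeta_t$ were introduced to hide this dependence.

**LEMMA 3.2** *The actual phase and the ideal phase can be realized on one probability space so that all their iterates coincide with probability at least $1-1/56$.*

*Proof* Let both phases use the same indices $j_0,\dots,j_{K-1}$. These determine every $d^t$. Let the ideal phase use perturbations $\zeta_t$, and let $f^t$ and $\Phi_t$ refer to its iterates. Put
$$\delta_t=(B^\top d^t-\xi^t)^\top f^t .$$
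Let the actual phase use, in place of $\zeta_t$, the number $\tilde\zeta_t\in[-1,1)$ that is congruent to $\zeta_t-\delta_t$ modulo $2$.

Given all the indices and $\zeta_0,\dots,\zeta_{t-1}$, the number $\delta_t$ is fixed, and so $\tilde\zeta_t$ is uniform on $[-1,1)$. Hence the $\tilde\zeta_t$ are independent, uniform, and independent of the indices. The actual phase thus has the correct distribution.

Suppose that the two phases agree before step $t$, and that $\zeta_t-\delta_t\in[-1,1)$. Then
$$(B^\top d^t)^\top f^t+\tilde\zeta_t=(\xi^t)^\top f^t+\zeta_t,$$
so by (18) they agree after step $t$ as well. The conditional probability that $\zeta_t-\delta_t\notin[-1,1)$ is at most $|\delta_t|/2$. By (13) and (17),
$$|\delta_t|/2\le4\sqrt n\,\Phi_t/\rho .$$
By Lemma 3.1, the probability that the phases ever differ is therefore at most
$$\sum_{t<K}\frac{4\sqrt n}{\rho}\,\mathbb E\,\Phi_t\le\frac{8n^{3/2}\tau K}{\rho}\le\frac1{56}. \qquad ∎$$

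*Proof of Theorem 1.1* By Lemma 2.3 and Section 2.1, any returned pair is $(\mu/2)$-centered. By Lemmas 3.1 and 3.2, a pair is returned with probability at least $\frac17-\frac1{56}=\frac18$.

There are $81\tau=O(\log n)$ cycles. By Corollary 2.4, the directions of one cycle cost $O(n)$ products and $O(n^2)$ further operations. Each direction is used as soon as it appears, at the cost of one product and $O(n)$ operations, and only the current direction is kept. The sums in Steps 2 and 3 are accumulated as the phase proceeds.

The system in Step 3 is solved exactly by writing $B^{-1}=B^\top H^{-1}$ and applying Theorem 1.4 with $k=1$. At any time we hold $n$ indices and a fixed number of vectors of length at most $n$. ∎

*Proof of Theorem 1.2* We use an artificial problem of the kind introduced in [15]. Put
$$x^0=2Re,\qquad y^0=3nR^2e,\qquad\mu_0=6nR^3,\qquad r=y^0-Mx^0-q .$$
Since $\|Mx^0+q\|_\infty\le2\sqrt nR^2+R\le3nR^2$, we have $0\le r\le\mu_0e$. Consider the problem of order $n+1$ with
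$$M'=\begin{pmatrix}M&r\\-r^\top&0\end{pmatrix},\qquad q'=\begin{pmatrix}q\\ \mu_0+r^\top x^0\end{pmatrix}.$$
The matrix $M'$ is monotone. A product with it costs one product with $M$ and $O(n)$ operations. The point $(x^0,1)$ has slack vector $(y^0,\mu_0)$, and all its complementary products equal $\mu_0$. This pair is therefore $\mu_0$-centered.

Run phases from this pair, repeating any phase that fails. After
$$\lceil\log_2(2(n+1)\mu_0/\epsilon)\rceil=O(\log(nR/\epsilon))$$
successes, we have a positive point $(x,\theta)$ with positive slack vector $(y,\varphi)$ such that
$$x^\top y+\theta\varphi\le\epsilon .$$
Each success takes at most eight phases in expectation, so Theorem 1.1 gives the stated costs.

The point $(x^*,0)$ has slack vector $(y^*,\varphi^*)$, where
$$y^*=Mx^*+q\ge0,\qquad\varphi^*=\mu_0+r^\top(x^0-x^*)\ge\mu_0 .$$
By the monotonicity of $M'$ and $(x^*)^\top y^*=0$,
$$0\le(x-x^*)^\top(y-y^*)+\theta(\varphi-\varphi^*)\le x^\top y+\theta\varphi-\theta\varphi^*\le\epsilon-\theta\mu_0 .$$
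Thus $0\le\theta r\le\epsilon e$. Since $Mx+q=y-\theta r$, we conclude that $Mx+q\ge-\epsilon e$ and $x^\top(Mx+q)\le x^\top y\le\epsilon$. ∎

*Proof of Corollary 1.3* Apply Theorem 1.2 to (3). Here $\|M\|=\|A\|$, a product costs $O(n+\operatorname{nnz}(A))$ operations, and
$$Mx+q=(c-A^\top\pi,\ Az-b),\qquad x^\top(Mx+q)=c^\top z-b^\top\pi. \qquad ∎$$

## 4. CONCLUDING REMARKS

Theorem 1.2 gives an affirmative answer to the question of [14], in the model in which conjugate gradients terminate after $n$ steps. Up to logarithmic factors, a linear program then needs no more products, operations or storage than conjugate gradients spend on a linear system of the same order. In our method, conjugate gradients generate the directions. We prove nothing about formulas such as that of Fletcher and Reeves applied directly to the barrier function.

The restriction to exact arithmetic is serious. The single vector $z^0$ of Theorem 1.4 carries the information for all $k$ systems in terms of rapidly decreasing size, and (16) can amplify an error by the factor $\rho\|H\|$ at every step. A floating point implementation should be expected to need a word length at least proportional to $n$. Our storage bound counts real numbers and is not a bound on bits. By contrast, the dense method of [4] has a finite precision version [6]. Kelner [13] has recently brought the bit complexity of one sparse linear system close to the operation count of conjugate gradients. We do not know whether a linear program can be solved in comparable bit time while storing a nearly linear number of bits.

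Two further questions remain. Our parameter $n$ counts both the rows and the columns of $A$, whereas conjugate gradients solve a least squares problem with a number of products proportional to the smaller of the two. It would be desirable to match this in linear storage. We also do not know whether the random directions can be replaced by a deterministic sequence.
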